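# Real Classical Shadows with Joint Measurements: Sharp Asymptotics for Pure States and Observables of Large Norm Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real classical shadows halve the variance of unitary shadows on symmetric observables of large norm profile, and Hingane and Koh [arXiv:2608.18935] showed that this factor of two withstands known noise. We determine what remains of it when all copies of a pure state may be measured jointly. Each copy is depolarized with known parameter $p$. One observable with $\|O\|_\infty\le1$ and $\operatorname{tr}O^2\le B$ is revealed after the measurement and must be estimated to accuracy $\varepsilon$. We fix $p$ and the failure probability $\delta$, and let $\varepsilon\to0$ and $\varepsilon^2B\to\infty$ in dimension $d\ge5B$. The optimal number of copies, over all measurements and estimators, is then asymptotic to $N_0=u_\delta\sqrt B/(p\varepsilon)$, where $u_\delta$ is the two-sided normal quantile. This holds whether or not $O$ is promised to be symmetric, so the factor of two is lost entirely. If the state is real and $d\ll N_0^2$, the optimum is asymptotic to $N_0/\sqrt8$, a factor of eight in squared error. If $d\gg N_0^2$, real states need at least $(1-o(1))N_0/\sqrt2$ copies. The lower bounds follow from one sharp bound on the mutual information that a classical shadow must carry.

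## 1 Introduction

A classical shadow is a measurement record from which $\operatorname{tr}(O\rho)$ can be predicted for an observable $O$ named only afterwards [1]. A promise about $O$ can make the record cheaper. West, Mele, Larocca and Cerezo [2] showed that for symmetric observables, $O=O^\intercal$, random orthogonal evolutions outperform random unitary ones.

Hingane and Koh [3] computed both variances exactly under known noise. They found that the ratio tends to two when the norm profile $\operatorname{tr}(O^2)/\|O\|_\infty^2$ of a traceless observable grows. For $\|O\|_\infty\le1$, large $\operatorname{tr}O^2=B$ and depolarizing parameter $p$, the variances after $N$ shots are asymptotically $B/(p^2N)$ and $B/(2p^2N)$.

That result compares two particular single-copy protocols. For pure states, joint measurements do quadratically better than either, with squared error of order $B/N^2$ [4]. We ask how much reality is worth once the protocol has been improved as far as quantum mechanics allows. Bounds on the order of the sample complexity cannot answer this, because the advantage is a constant. We therefore compute the constants.

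### 1.1 Contributions

The asymptotic statements below assume Setting 2.1: one observable, fixed $p$ and $\delta$, $\varepsilon\to0$, $\varepsilon^2B\to\infty$ and $d\ge5B$. Write $N_0=u_\delta\sqrt B/(p\varepsilon)$.

1. **Symmetric observables give no advantage (Theorem 3.1).** For depolarized pure states, $(1+o(1))N_0$ copies suffice for all Hermitian observables. Even for symmetric ones, $(1-o(1))N_0$ copies are necessary. Without noise, the same holds at every fixed rank $k$, with $kB$ in place of $B$ (Corollary 3.2).

2. **Real states give a factor of eight (Theorem 4.1).** For real pure states with $d=o(N_0^2)$, the optimum is $(1+o(1))N_0/\sqrt8$. It is attained by a phase-locked form of real shadows.

3. **The factor of eight needs about $\sqrt d$ copies (Theorem 4.1).** If $d/N_0^2\to\infty$, real pure states need $(1-o(1))N_0/\sqrt2$ copies.

4. **The information in a shadow (Proposition 2.5 and Corollary 5.1).** We prove a lower bound on mutual information with the optimal constant. It also determines, to leading order, the shortest classical description of a known pure state when randomness is shared.

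### 1.2 Relation to prior work

Grier, Pashayan and Schaeffer [4] showed that $O(\sqrt B/\varepsilon+\varepsilon^{-2})$ noiseless copies suffice, and proved a lower bound that loses a logarithm. Their variance already has leading term $B/N^2$, so our upper bound for noiseless complex states is essentially theirs. They treat imperfect copies in [5]. Pelecanos, Spilecki, Tang and Wright [6] extend the upper bound to low rank, using the random purification channel of Tang, Wright and Zhandry.

The strongest earlier lower bound is due to Svetlichnyy [7]. It removes the logarithm and covers all ranks and many observables. It is tight up to universal constants for one observable at constant confidence, and its hard observables are complex. Our parameter range is narrower, but within it we obtain the exact constant, and we obtain it with real observables.

Compressed descriptions of known states are studied in [4, 8, 9], and Section 5 uses the random codebook described by Raz [8]. Hadar, Liu, Polyanskiy and Shayevitz [10] found a sharp communication constant for the related problem of estimating a correlation.

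Our lower bound plants a signal in the observable and controls a posterior by hypercontractivity, as in [7, 11]. It also uses the truncated second moment method for spiked random matrices [12]. The additional step is to use the second moment to show that only a small block of the observable is informative. This leaves a Gaussian estimation problem that can be solved exactly.

We remove noise with the purity amplification channel of [13, 14]. Locking a homodyne phase by feedback is a standard optical idea [15]. The scale $\sqrt d$ also appears in testing whether a state is real [16].

### 1.3 Structure of the paper

Section 2 defines the task and collects the tools. Part I (Section 3) treats complex states and Part II (Section 4) treats real states. Section 5 concerns description length, and Section 6 lists open problems. Appendices A–C contain the deferred proofs.

## 2 Preliminaries and Notation

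Logarithms are natural, $\|\cdot\|_2$ is the Hilbert–Schmidt norm, and $\langle O\rangle=\psi^\dagger O\psi$. We write $\gamma$ for standard Gaussian measure. The vectors $g,g'$ are standard real Gaussians, and $\xi$ is a standard complex Gaussian with $\mathbb E|\xi_i|^2=1$.

Let $\Psi(u)=\Pr[|g_1|\le u]$, which is increasing and concave on $[0,\infty)$, and define $u_\delta$ by $\Psi(u_\delta)=1-\delta$. The symbols $O_P$ and $o_P$ denote orders in probability, and $a\sim b$ means $a/b\to1$.

### 2.1 The task and the noise model

A Hermitian $O$ is *admissible* if $\|O\|_\infty\le1$ and $\operatorname{tr}O^2\le B$. Each copy of the unit vector $\psi\in\mathbb C^d$ arrives as
$$\rho_\psi=p\,\psi\psi^\dagger+(1-p)I/d .$$
For single-copy protocols this is the depolarizing model of [3], since that channel commutes with the evolution.

A protocol applies any POVM to $\rho_\psi^{\otimes N}$ and records its outcome $V$, including any private randomness. It then receives $O$ and returns $\hat o(V,O)$. For every allowed pair $(\psi,O)$ we require
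$$\Pr\big[|\hat o-\langle O\rangle|\le\varepsilon\big]\ge1-\delta .$$
The estimator need not be linear or unbiased. We denote the least sufficient $N$ by

- $N_{\mathbb{CC}}$ for all $\psi$ and all admissible $O$;
- $N_{\mathbb{CR}}$ for all $\psi$ and symmetric (equivalently, real) admissible $O$;
- $N_{\mathbb{RR}}$ for real $\psi$ and symmetric admissible $O$.

There is no fourth case, because a real state sees only the symmetric part of $O$.

**Setting 2.1.** We consider sequences of parameters with the following properties.

- (S1) *Noise and confidence.* The numbers $p\in(0,1]$ and $\delta\in(0,1)$ are fixed and known.
- (S2) *Accuracy and norm profile.* $\varepsilon\to0$ and $\varepsilon^2B\to\infty$.
- (S3) *Dimension.* $d\ge5B$.

With $N_0=u_\delta\sqrt B/(p\varepsilon)$, these give
$$\sqrt B\ll N_0\ll B\le d. \tag{1}$$

### 2.2 Heterodyne and homodyne shadows

Identify $\mathrm{Sym}^n(\mathbb C^d)$ with the $n$-photon sector of $d$ bosonic modes, with annihilation operators $a_1,\dots,a_d$. On a coherent state of amplitude $\alpha\in\mathbb C^d$, heterodyne detection returns $z=\alpha+\xi$. Homodyne detection at phase $\phi$ returns $y=2\operatorname{Re}(e^{-i\phi}\alpha)+g$.

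An *optical measurement* consists of beam splitters with vacuum ancillas followed by such detections, whose phases may depend on earlier outcomes. This language is only a way of specifying POVMs on the copies.

The two detections extend unitary and real shadows to several copies.

**Proposition 2.2 (Exact variances).** *Let $O$ be real symmetric. On $\psi^{\otimes n}$, the estimators $(z^\dagger Oz-\operatorname{tr}O)/n$ and $(y^\intercal Oy-\operatorname{tr}O)/(2n)$ are unbiased, with*
$$\operatorname{Var}_{\rm het}=\frac{\operatorname{tr}O^2}{n^2}+\frac{2\langle O^2\rangle-\langle O\rangle^2}{n},$$
$$\operatorname{Var}_{\rm hom}=\frac{\operatorname{tr}O^2}{2n^2}+\frac{2\langle O^2\rangle-\langle O\rangle^2}{n}+\frac{n-1}{2n}\,|\psi^\intercal O\psi|^2 .$$

*Proof.* Diagonalize $O$ in a real basis, with eigenvalues $o_i$. The operator $\hat O=\sum_io_ia_i^\dagger a_i$ has mean $n\langle O\rangle$ and variance $n(\langle O^2\rangle-\langle O\rangle^2)$.

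The law of the $|z_i|^2$ is obtained by measuring the occupation numbers $n_i$ and drawing independent $\mathrm{Gamma}(n_i+1)$ variables. This adds $\operatorname{tr}O$ to the mean and $\operatorname{tr}O^2+n\langle O^2\rangle$ to the variance.

At phase zero, $y^\intercal Oy-\operatorname{tr}O$ is the outcome of measuring $2\hat O+J_O+J_O^\dagger$, where $J_O=\sum_io_ia_i^2$. The three terms map $\psi^{\otimes n}$ into different sectors. The result follows from $\|J_O\psi^{\otimes n}\|^2=n(n-1)|\psi^\intercal O\psi|^2$ and $[J_O,J_O^\dagger]=\sum_io_i^2(4a_i^\dagger a_i+2)$. ∎

At $n=1$ and for traceless $O$, these are the noiseless large-$d$ variances of [2, 3]. For $\operatorname{tr}O^2=B$ and $\|O\|_\infty\le1$, their ratio still tends to two when $n=o(\sqrt B)$. The last term, however, does not decay with $n$. Part I shows that for complex states no protocol can remove it and keep the gain. Part II turns it into signal for real states.

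The next lemma, proved in Appendix C, handles the noise in both Parts.

**Lemma 2.3 (From noisy copies to a coherent state).** *Fix $p\in(0,1]$ and $c\in(0,1)$. Let $N\to\infty$ with $N\le d$, and put $\mu=cpN$. There is a channel on $\rho_\psi^{\otimes N}$, independent of $\psi$, with the following property. Under any optical measurement, its output has the same outcome law, up to $o(1)$ in total variation, as the coherent state of amplitude $\sqrt\mu\,e^{i\theta}\psi$ with $\theta$ uniformly random. The error is uniform in $\psi$ and in the measurement.*

Call a sequence of random variables $Z$ *standard* if it is tight and every subsequential limit is a centered normal law of variance at most one. Then $\liminf\Pr[|Z|\le u]\ge\Psi(u)$ for every $u>0$.

**Claim 2.4 (Quadratic forms).** *In Setting 2.1, take any sequence of unit vectors $\psi$, admissible $O$ and random scalars $\alpha=O_P(\sqrt{N_0})$. Then*
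$$(\alpha\psi+\xi)^\dagger O(\alpha\psi+\xi)-\operatorname{tr}O=|\alpha|^2\langle O\rangle+\sqrt B\,Z$$
*with $Z$ standard. If $\psi,O,\alpha$ are real, the same holds with $g$ in place of $\xi$ and $\sqrt{2B}$ in place of $\sqrt B$.*

*Proof.* The cross term is $O_P(\sqrt{N_0})=o_P(\sqrt B)$. In an eigenbasis of $O$, the remaining part of $Z$ is $\sum_io_i(|\xi_i|^2-1)/\sqrt B$, or $\sum_io_i(g_i^2-1)/\sqrt{2B}$. Its variance is at most one, and the third absolute moments of its terms sum to $O(B^{-1/2})$. Lyapunov's central limit theorem applies. ∎

Since the sequence $(\psi,O)$ is arbitrary, guarantees derived from this claim hold uniformly.

### 2.3 The information toolbox

The lower bounds compare the information a shadow needs with the information the copies can supply. The first half is a classical statement and is our main technical result.

**Proposition 2.5 (Information needed).** *Assume Setting 2.1, and fix an integer $m\ge1$ and a number $a>0$. Let $D=\lceil5B\rceil$, let $X\in\mathbb R^{D\times m}$ be standard Gaussian, and put $\sigma_X=XX^\intercal/\|X\|_2^2$. Let $V$ be any random variable with*
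$$I(X;V)\le H:=a\sqrt B/\varepsilon .$$
*Suppose that some estimator satisfies*
$$\Pr\big[|\hat o(V,O)-\operatorname{tr}(O\sigma_X)|\le\varepsilon\,\big|\,X\big]\ge1-\delta-o(1),$$
*uniformly in $X$ and in symmetric admissible $O$ on $\mathbb R^D$. Then $a\ge u_\delta\sqrt{m/2}$.*

**Lemma 2.6 (Information available).** *Let $d\ge2$, and let $V$ be the outcome of any POVM on $\rho_\psi^{\otimes N}$.*

*(a) If $\psi$ is uniform on the unit sphere of a complex subspace, then $I(\psi;V)\le pN$.*

*(b) If $\psi$ is uniform on the unit sphere of $\mathbb R^d$, then $I(\psi;V)\le2pN$.*

*(c) In case (b) there is a variable $V'$ with $I(\psi;V')\le pN$ whose law, given any $\psi$, is within $N/\sqrt{2d}$ of that of $V$ in total variation.*

The proofs are in Appendices A and B.

## 3 Part I: Complex States

**Theorem 3.1 (No advantage from symmetric observables).** *In Setting 2.1,*
$$N_{\mathbb{CR}}\sim N_{\mathbb{CC}}\sim\frac{u_\delta\sqrt B}{p\,\varepsilon}.$$

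*Proof.* Since $N_{\mathbb{CR}}\le N_{\mathbb{CC}}$, two bounds suffice.

*Upper bound on $N_{\mathbb{CC}}$.* Fix $b>1$ and $c<1$ with $bc>1$, and take $N=\lceil bN_0\rceil$. By (1), Lemma 2.3 applies. Heterodyne its output and return $\hat o=(z^\dagger Oz-\operatorname{tr}O)/\mu$.

Up to $o(1)$ in total variation, $z=\sqrt\mu\,e^{i\theta}\psi+\xi$. Claim 2.4 gives $\hat o-\langle O\rangle=\sqrt B\,Z/\mu$. Since $\varepsilon\mu/\sqrt B\to bc\,u_\delta>u_\delta$, the success probability eventually exceeds $1-\delta$.

*Lower bound on $N_{\mathbb{CR}}$.* Suppose $N_{\mathbb{CR}}\le bN_0$ along a subsequence, for some $b>0$. Take $m=2$ and form from the columns of $X$ the vector
$$\psi=(X_1+iX_2)/\|X\|_2\in\mathbb C^D\subseteq\mathbb C^d .$$
Then $\operatorname{Re}(\psi\psi^\dagger)=\sigma_X$, so $\langle O\rangle=\operatorname{tr}(O\sigma_X)$ for every real symmetric $O$. Lemma 2.6(a) gives $I(X;V)=I(\psi;V)\le bu_\delta\sqrt B/\varepsilon$. Proposition 2.5 then gives $b\ge1$. ∎

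**Corollary 3.2 (Fixed rank).** *In Setting 2.1 with $p=1$, allow all states of rank at most a fixed $k$. The optimal number of copies is asymptotic to $u_\delta\sqrt{kB}/\varepsilon$, both for Hermitian and for symmetric admissible observables.*

*Proof.* There is a channel that turns $N$ copies of any such state into $N$ copies of one random purification in $\mathbb C^d\otimes\mathbb C^k$ [6, Theorem 1.1]. Apply the upper bound above to $O\otimes I_k$, whose squared Hilbert–Schmidt norm is at most $kB$.

For the lower bound take $m=2k$. Use the two halves of $X$ as the real and imaginary parts of a vector in $\mathbb C^D\otimes\mathbb C^k$, and normalize it. Its reduced state has rank at most $k$ and real part $\sigma_X$. Measuring copies of the reduced state is a way of measuring copies of the vector, so $I(X;V)\le N$ by Lemma 2.6(a). Now apply Proposition 2.5. ∎

## 4 Part II: Real States

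**Theorem 4.1 (The factor of eight and its threshold).** *In Setting 2.1:*

*(a) $N_{\mathbb{RR}}\ge(1-o(1))N_0/\sqrt8$.*

*(b) If $d=o(N_0^2)$, then $N_{\mathbb{RR}}\sim N_0/\sqrt8$.*

*(c) If $d/N_0^2\to\infty$, then $N_{\mathbb{RR}}\ge(1-o(1))N_0/\sqrt2$.*

By (1), the hypothesis of (b) holds whenever $d=O(B)$.

### 4.1 Lower bounds

*Proof of (a) and (c).* Suppose $N_{\mathbb{RR}}\le bN_0$ along a subsequence. Take $m=1$ and an independent Haar-random isometry $W:\mathbb R^D\to\mathbb R^d$. The vector $\psi=WX/\|X\|_2$ is uniform on the sphere of $\mathbb R^d$.

Querying the protocol with $WOW^\intercal$ estimates $\operatorname{tr}(O\sigma_X)$ from the record $(V,W)$. Moreover,
$$I(X;V,W)=I(X;V\mid W)\le I(X,W;V)=I(\psi;V).$$
By Lemma 2.6(b), Proposition 2.5 applies with $a=2bu_\delta$. It gives $b\ge1/\sqrt8$.

If $d/N_0^2\to\infty$, replace $V$ by the variable $V'$ of Lemma 2.6(c). Success probabilities change by $o(1)$, uniformly. We may now take $a=bu_\delta$, which gives $b\ge1/\sqrt2$. ∎

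### 4.2 Phase-locked real shadows

A real state satisfies $\psi^\intercal\psi=1$. This lets us learn the phase $\theta$ of Lemma 2.3, modulo $\pi$, without learning $\psi$.

*Proof of (b).* Fix $b>1$, and choose $c<1$ and $\eta>0$ with $bc(1-2\eta)>1$. Take $N=\lceil bN_0/\sqrt8\rceil$ and put $\zeta=(d/N^2)^{1/4}$, so that $\zeta\to0$.

Apply Lemma 2.3. Split the output into three beams with intensity fractions $\eta$, $1-2\eta$ and $\eta$, and write $\mu_0=\mu_2=\eta\mu$ and $\mu_1=(1-2\eta)\mu$. Then measure as follows.

1. Heterodyne beam 0 to obtain $z$, and set $\hat\theta=\frac12\arg(z^\intercal z)$.
2. Homodyne beam 1 at phase $\hat\theta$ to obtain $y$.
3. Homodyne beam 2 at phase $\hat\theta+\pi/2$ to obtain $w$.

Given $O$, compute
$$T_1=\frac{y^\intercal Oy-\operatorname{tr}O}{4\mu_1},\qquad T_2=\frac{y^\intercal Ow}{4\sqrt{\mu_1\mu_2}},\qquad \hat o=T_1+\varphi(T_1,T_2),$$
where $\varphi(s,t)=s\min\{t^2/s^2,\zeta^2\}$ and $\varphi(0,t)=0$.

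The measurement is optical, so we may analyze it on the coherent state. Given $\theta$, the three beams are then in a product of coherent states.

*Step 1: the phase.* We have $\mathbb E|\xi^\intercal\xi|^2=2d$ and $N\le d$. Therefore
$$z^\intercal z=\mu_0e^{2i\theta}+2\sqrt{\mu_0}\,e^{i\theta}\psi^\intercal\xi+\xi^\intercal\xi=\mu_0\big(e^{2i\theta}+O_P(\zeta^2)\big).$$
The residual phase $\vartheta=\theta-\hat\theta$ thus satisfies $|\tan\vartheta|\le\zeta$ with probability $1-o(1)$.

*Step 2: the two statistics.* The homodyne outcomes are
$$y=2\sqrt{\mu_1}\cos\vartheta\,\psi+g,\qquad w=2\sqrt{\mu_2}\sin\vartheta\,\psi+g',$$
with $g$, $g'$ and $\vartheta$ independent. Hence
$$T_1=\langle O\rangle\cos^2\vartheta+e_1,\qquad T_2=\langle O\rangle\sin\vartheta\cos\vartheta+e_2 .$$
Claim 2.4 gives $e_1=\sqrt{B/8}\,Z/\mu_1$ with $Z$ standard. Also $e_2=O_P((\sqrt B+\sqrt N)/N)=O_P(\varepsilon)$, because $\mathbb E(g^\intercal Og')^2\le B$.

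*Step 3: the correction.* The statistic $T_1$ misses $\langle O\rangle\sin^2\vartheta$, which may be much larger than $\varepsilon$. When $|\tan\vartheta|\le\zeta$, evaluating $\varphi$ at $(T_1-e_1,T_2-e_2)$ gives exactly this missing term.

The function $\varphi$ is continuous and piecewise smooth, with $|\partial_s\varphi|\le\zeta^2$ and $|\partial_t\varphi|\le2\zeta$. So on the same event,
$$|\hat o-\langle O\rangle-e_1|\le\zeta^2|e_1|+2\zeta|e_2|=o_P(\varepsilon).$$
Finally, $\varepsilon\mu_1/\sqrt{B/8}\to bc(1-2\eta)u_\delta>u_\delta$. The protocol therefore succeeds eventually, and (a) gives the matching lower bound. ∎

## 5 The length of a classical shadow

Suppose a sender knows $\psi$ exactly and shares randomness with a receiver who knows $O$. The sender transmits one of $M$ messages, and the receiver must meet the guarantee of Section 2.1.

**Corollary 5.1 (Description length).** *In Setting 2.1, the least sufficient $\log M$ for complex pure states is asymptotic to $u_\delta\sqrt B/\varepsilon$, for either class of observables. For real pure states it is asymptotic to $u_\delta\sqrt{B/2}/\varepsilon$.*

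*Proof.* The message and the shared randomness together have mutual information at most $\log M$ with $X$. Proposition 2.5 with $m=2$ and $m=1$ gives the lower bounds.

For the upper bounds, share $M$ independent standard Gaussian vectors over the field of the state, with $\log M=\Theta(N_0)$. Send the index of the vector with the largest absolute overlap with $\psi$. This choice does not affect the component orthogonal to $\psi$.

In the complex case the selected vector can therefore be written as $\alpha\psi+\xi$ with $|\alpha|^2=\log M+O_P(\sqrt{\log M})$. In the real case it is $\alpha\psi+g$ with $\alpha^2=2\log M+O_P(\sqrt{\log M})$. These fluctuations are $o_P(\sqrt B)$ by (1).

Divide the quadratic form of Claim 2.4 by $\log M$ or $2\log M$, respectively. The errors are $\sqrt B\,Z/\log M$ and $\sqrt{B/2}\,Z/\log M$, with $Z$ standard. ∎

## 6 Discussion

The lower bounds have a common form,
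$$\varepsilon^2\ge(1-o(1))\,u_\delta^2\,\frac{mB}{2H^2},$$
where $m$ is the rank of $\operatorname{Re}\rho$ and $H$ is the information in the record. A complex pure state has $m=2$ and supplies one nat per undisturbed copy. Restricting the observables changes neither number.

A real pure state has $m=1$. Once $N\gg\sqrt d$, it also supplies two nats per undisturbed copy, which gives the factor $2\cdot2^2=8$. Thus reality of the observables and reality of the state, two kinds of symmetry distinguished in [3], have very different values under joint measurements.

Several problems remain open.

1. **Real states in very large dimension.** For $d\gg N_0^2$ we place $N_{\mathbb{RR}}/N_0$ asymptotically between $1/\sqrt2$ and $1$. We have not determined the constant, or the crossover at $d=\Theta(N_0^2)$.
2. **The largest norm profiles.** Our hard observables have a semicircular spectrum, which is the reason for (S3). Reaching $B=d$ needs a different distribution.
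3. **Other states and other noise.** We do not know whether symmetric observables help at growing rank, or under noise that is not depolarizing.
4. **Circuits.** We count copies only. The gate cost of attaining these constants is open.

## Appendix A. Proof of Proposition 2.5

By Setting 2.1, $\sqrt D\ll H\ll D$. Let $G$ be a standard Gaussian element of the space of real symmetric $D\times D$ matrices, with inner product $\langle A,A'\rangle=\operatorname{tr}(AA')$. For a symmetric $m\times m$ matrix $S$, put
$$A(X)=\frac{XSX^\intercal}{2H}.$$
We will hide $\operatorname{tr}S$ in an observable proportional to $G+A(X)$. We first show that only a small block of the perturbation is visible.

### A.1 Compression to a small block

**Lemma A.1.** *Fix $m$, $S$ and $L\ge1$. Let $\nu$ be a measure on $\mathbb R^{D\times m}$ of mass at most one, supported on $\|X\|_2^2\le2mD$, with density at most $e^{LH}$ relative to $\gamma$. Let $\Pi$ project onto $r=\lceil\sqrt H\rceil$ leading eigenvectors of $C=\int XX^\intercal d\nu$. Then the measures*
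$$\int\mathrm{Law}\big(G+A(X)\big)\,d\nu(X)\qquad\text{and}\qquad\int\mathrm{Law}\big(G+A(\Pi X)\big)\,d\nu(X)$$
*differ by $o(1)$ in total variation, uniformly in $\nu$.*

*Proof.* Under $\nu\otimes\nu$, consider the $m\times m$ overlap matrices
$$Q=X^\intercal X'/H,\qquad \tilde Q=X^\intercal\Pi X'/H .$$

*Step 1: the overlap has light tails.* Put $n=mD$. For $0<t<1$, the Mehler kernel on $\mathbb R^n$ is
$$M_t(x,x')=(1-t^2)^{-n/2}\exp\frac{2t\langle x,x'\rangle-t^2(|x|^2+|x'|^2)}{2(1-t^2)} .$$
Gaussian hypercontractivity [17] states that, for nonnegative $f$ and $f'$,
$$\iint f(x)f'(x')M_t(x,x')\,d\gamma\,d\gamma\le\|f\|_{1+t}\|f'\|_{1+t}.$$

Let $R$ be a signed $m\times m$ permutation matrix. Take $f$ to be the density of $\nu$, and $f'$ the density of its image under $X\mapsto XR$. Both have integral at most one and are bounded by $e^{LH}$. The right side is therefore at most $\exp(2tLH/(1+t))\le\exp(2tLH/(1-t^2))$. On the supports,
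$$M_t(x,x')\ge\exp\frac{t\langle x,x'\rangle-2nt^2}{1-t^2}.$$
Markov's inequality with $t=sH/(4n)$ gives
$$(\nu\otimes\nu)\big[\operatorname{tr}(QR)\ge2L+s\big]\le e^{-s^2H^2/(8n)}$$
for $0<sH\le2n$. For larger $s$ the event is empty.

Every entry of $Q$ has absolute value at most $\max_R\operatorname{tr}(QR)$. A union bound over $R$ gives
$$(\nu\otimes\nu)\big[\|Q\|_2\ge m(2L+s)\big]\le2^mm!\,e^{-s^2H^2/(8mD)} .$$
Since $H^2/D\to\infty$, for every fixed $\kappa$ we obtain
$$\iint e^{\kappa\|Q\|_2^2}\,d\nu\,d\nu=O(1). \tag{2}$$

*Step 2: the block carries the overlap.* Let $c_1\ge c_2\ge\cdots$ be the eigenvalues of $C$, and let $P_j$ project onto the first $j$ eigenvectors. We have $\int e^{\|P_jX\|_2^2/4}d\gamma=2^{mj/2}$. Hence
$$jc_j\le\int\|P_jX\|_2^2\,d\nu\le\int_0^\infty\min\{1,e^{LH}2^{mj/2}e^{-s/4}\}\,ds\le4LH+6mj .$$
It follows that
$$\iint\|Q-\tilde Q\|_2^2\,d\nu\,d\nu=\frac1{H^2}\sum_{j>r}c_j^2\le\frac{32L^2}{r}+\frac{72m^2D}{H^2}=o(1). \tag{3}$$

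*Step 3: the second moment.* Relative to the law of $G$, the first measure in the lemma has density
$$\Lambda=\int\exp\big(\langle G,A(X)\rangle-\tfrac12\|A(X)\|_2^2\big)\,d\nu .$$
The second has density $\tilde\Lambda$, defined with $\Pi X$ in place of $X$. Put
$$\beta=\langle A(X),A(X')\rangle=\tfrac14\operatorname{tr}(SQSQ^\intercal),\qquad\tilde\beta=\tfrac14\operatorname{tr}(S\tilde QS\tilde Q^\intercal).$$
Applying $\Pi$ to either or both of $X,X'$ turns $\beta$ into $\tilde\beta$. Gaussian integration therefore gives
$$\mathbb E(\Lambda-\tilde\Lambda)^2=\iint(e^\beta-e^{\tilde\beta})\,d\nu\,d\nu\le\iint e^\beta\min\{1,|\beta-\tilde\beta|\}\,d\nu\,d\nu .$$
By (2), the integral of $e^{2\beta}$ is bounded. By (2) and (3), $\beta-\tilde\beta\to0$ in measure. Cauchy–Schwarz shows that the right side tends to zero, and hence so does $\mathbb E|\Lambda-\tilde\Lambda|$. All the estimates are uniform in $\nu$. ∎

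### A.2 The planted observable

Fix $K>0$. Let $S$ be $K$ times a standard Gaussian symmetric $m\times m$ matrix, with $S$, $G$ and $(X,V)$ independent. Set
$$Y=G+A(X),\qquad O=\sqrt B\,Y/\|Y\|_2 .$$
In probability, $\|G\|_2\sim D/\sqrt2$ and $\|G\|_\infty\sim\sqrt{2D}$ [18]. Also $\|A(X)\|_2=O_P(D/H)=o_P(\sqrt D)$. So $\|O\|_\infty\to2/\sqrt5$ in probability, and $O$ is admissible with probability $1-o(1)$.

Next, $X^\intercal X/D\to I_m$ in probability, and $\operatorname{tr}(G\sigma_X)=O_P(1)=o_P(D/H)$. Thus
$$\operatorname{tr}(Y\sigma_X)=\frac{D}{2mH}\big(\operatorname{tr}S+o_P(1)\big),\qquad\operatorname{tr}(O\sigma_X)=\frac{\varepsilon}{\sqrt2\,ma}\big(\operatorname{tr}S+o_P(1)\big).$$

Given $X$, the observable is independent of $V$, so the estimator's guarantee applies to it. Let $\hat s(V,Y)=\sqrt2\,ma\,\hat o(V,O)/\varepsilon$, with $\hat s=0$ if $O$ is not admissible. For every $u>\sqrt2\,ma$,
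$$\Pr\big[|\hat s(V,Y)-\operatorname{tr}S|\le u\big]\ge1-\delta-o(1). \tag{4}$$

### A.3 Reduction to a Gaussian problem

Let $f_v$ be the density of $X$ given $V=v$, relative to $\gamma$. Then $\mathbb E\log f_V(X)=I(X;V)\le H$. The negative part of $\log f_V(X)$ has mean at most $1/e$, because $-x\log x\le1/e$. For fixed $L\ge1$, Markov's inequality gives
$$\Pr\big[f_V(X)>e^{LH}\ \text{ or }\ \|X\|_2^2>2mD\big]\le1/L+o(1).$$

Let $\nu_v$ be the posterior restricted to the complement of this event. Let $\Pi_v$ be its projector from Lemma A.1, chosen measurably. This projector does not depend on $S$. Put $\tilde Y=G+A(\Pi_VX)$.

Apply Lemma A.1 for each $(S,v)$ and use dominated convergence. The laws of $(S,V,Y)$ and $(S,V,\tilde Y)$ then differ by at most $1/L+o(1)$ in total variation. So (4) gives
$$\Pr\big[|\hat s(V,\tilde Y)-\operatorname{tr}S|\le u\big]\ge1-\delta-1/L-o(1). \tag{5}$$

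Put $\Gamma=X^\intercal\Pi_VX/(2H)$. We use the entropy inequality
$$\int hf\,d\gamma\le\int f\log f\,d\gamma+\log\int e^h\,d\gamma$$
with $f=f_v$ and $h=t\|\Pi_vX\|_2^2$, where $0<t<1/2$. Averaging over $v$ yields
$$2tH\,\mathbb E\operatorname{tr}\Gamma\le H-\tfrac{mr}{2}\log(1-2t).$$
Since $r=o(H)$ and $t$ may be arbitrarily close to $1/2$,
$$\limsup\mathbb E\operatorname{tr}\Gamma\le1 . \tag{6}$$

Now condition on both $X$ and $V$. The matrix $S$ still has its Gaussian prior, and $\tilde Y$ is a linear function of $S$ plus standard Gaussian noise. In an eigenbasis of $\Gamma$, with eigenvalues $\Gamma_i\ge0$,
$$\|A(\Pi_VX)\|_2^2=\sum_{i,j}\Gamma_i\Gamma_jS_{ij}^2 .$$
Given $(X,V,\tilde Y)$, the variable $\operatorname{tr}S$ is therefore normal, with variance
$$\sum_{i=1}^m\frac1{K^{-2}+\Gamma_i^2}\ge\sum_{i=1}^m\frac1{(K^{-1}+\Gamma_i)^2}\ge\frac{m^3}{(m/K+\operatorname{tr}\Gamma)^2}.$$
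Its conditional probability of lying in any interval of length $2u$ is at most $\Psi\big(um^{-3/2}(m/K+\operatorname{tr}\Gamma)\big)$. Since $\Psi$ is concave, (5) and (6) imply
$$1-\delta-1/L\le\Psi\big(um^{-3/2}(1+m/K)\big).$$
Let $L,K\to\infty$ and $u\downarrow\sqrt2\,ma$. We obtain $u_\delta\le a\sqrt{2/m}$. ∎

## Appendix B. Proof of Lemma 2.6

We first bound the entropy of a polynomial density. For holomorphic polynomials, inequalities of this kind go back to Carlen [19].

**Claim B.1.** *Let $P$ be a homogeneous polynomial of degree $n$ on $\mathbb R^q$, with complex coefficients and $\int|P|^2d\gamma=1$. Then $E:=\int|P|^2\log|P|^2\,d\gamma\le2n$. If $P$ is harmonic, then $E\le n$.*

*Proof.* Gross's logarithmic Sobolev inequality [17] gives $E\le2\int|\nabla P|^2d\gamma$. The Hermite expansion of $P$ bounds this by $2n$.

Now let $P$ be harmonic, and put $F(x)=(2\pi)^{-q/4}P(x)e^{-|x|^2/4}$. Scale the unitary Fourier transform so that it fixes $e^{-|x|^2/4}$. Hecke's identity says that $F$ is an eigenfunction, so $|\hat F|=|F|$.

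Write $h$ for differential entropy. The Hirschman–Beckner inequality [20] states that $h(|F|^2)+h(|\hat F|^2)\ge2h(\gamma)$. Hence $h(|F|^2)\ge h(\gamma)$. Homogeneity gives $\int|x|^2|F|^2dx=q+2n$, and therefore
$$E=h(\gamma)+n-h(|F|^2)\le n .\qquad∎$$

*Proof of Lemma 2.6.* The noise keeps each copy with probability $p$ and otherwise replaces it by $I/d$. The set $T$ of kept copies is independent of $\psi$, so $I(\psi;V)\le I(\psi;V\mid T)$. Given $T$, we are measuring $\psi^{\otimes n}$ with $n=|T|$, and $\mathbb En=pN$.

A POVM on a finite-dimensional space has a positive semidefinite density with respect to its trace measure. Diagonalize this density. Each posterior of $\psi$ is then a mixture of densities on the sphere proportional to $|P|^2$, where $P(x)=\langle v,x^{\otimes n}\rangle$.

Normalize $P$ as in Claim B.1. The map $x\mapsto x/|x|$ sends $|P|^2\gamma$ to this density and sends $\gamma$ to the uniform measure. By data processing and convexity, Claim B.1 bounds the relative entropy of every posterior from the prior. The bound $2n$ proves (b). In the complex case $P$ is holomorphic, hence harmonic in real coordinates, and the bound $n$ proves (a).

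For (c), let $J=\sum_ia_i^2$. Its kernel in $\mathrm{Sym}^n(\mathbb C^d)$ consists of the traceless tensors. Since
$$JJ^\dagger=J^\dagger J+4\sum_ia_i^\dagger a_i+2d,$$
every nonzero eigenvalue of $J^\dagger J$ is at least $2d$. For real $\psi$ we have $\|J\psi^{\otimes n}\|^2=n(n-1)$. So $\psi^{\otimes n}$ is within trace distance $n/\sqrt{2d}$ of its normalized projection onto $\ker J$.

Make this replacement for each $T$, and let $V'$ be the resulting outcome. By orthogonal invariance, the normalization does not depend on $\psi$. The polynomials $P$ now come from traceless tensors, so they are harmonic. Thus $I(\psi;V')\le pN$. ∎

## Appendix C. Proof of Lemma 2.3

*The channel.* Apply the Schur transform, measure the Young diagram $\lambda$, and keep the irreducible $U(d)$ register $\mathcal Q_\lambda$. Put $n=\lambda_1-\lambda_2$ and $\lambda'=(\lambda_2,\lambda_2,\lambda_3,\dots)$. Apply the equivariant isometry
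$$\mathcal Q_\lambda\hookrightarrow\mathrm{Sym}^n(\mathbb C^d)\otimes\mathcal Q_{\lambda'}$$
onto the component of highest weight, and discard the second factor, as in [13, 14]. Finally draw $n'$ from $\mathrm{Poisson}(\mu)$ and keep $n'$ of the $n$ particles. If $n'>n$, output the vacuum.

*Step 1: enough particles remain.* The diagram $\lambda$ is distributed as the RSK shape of a word of $N$ independent letters, whose probabilities are the eigenvalues of $\rho_\psi$ [21]. Let $n_1$ count the letter of probability $p+(1-p)/d$. Let $\ell$ be the length of the longest weakly increasing subsequence that avoids this letter.

By Greene's theorem [22], $\lambda_1$ and $\lambda_1+\lambda_2$ are the largest sizes of a union of one and of two weakly increasing subsequences. Thus $\lambda_1\ge n_1$ and $\lambda_1+\lambda_2\le n_1+2\ell$, so $n\ge n_1-2\ell$. For $k\le N\le d$,
$$\Pr[\ell\ge k]\le\binom Nk\binom{d+k-2}{k}d^{-k}\le\Big(\frac{2e^2N}{k^2}\Big)^k .$$
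Taking $k=\lceil4\sqrt N\rceil$ gives $n\ge pN-O_P(\sqrt N)$. Since $c<1$, we have $n'\le n$ with probability $1-o(1)$.

*Step 2: few particles are orthogonal to $\psi$.* Choose a basis whose first vector is $\psi$, and let $E_{ij}$ be the corresponding generators of $\mathfrak{gl}_d$. On $\mathcal Q_\lambda$ put $\Delta=\lambda_1-E_{11}$, which has spectrum in $\{0,\dots,N\}$. Given $\lambda$, the state is proportional to $q^\Delta$, where $q\le1/(pd)$ is the ratio of the two eigenvalues of $\rho_\psi$.

By the Poincaré–Birkhoff–Witt theorem, the eigenspace $\Delta=k$ is spanned by degree-$k$ monomials in the commuting operators $E_{21},\dots,E_{d1}$, applied to the eigenspace $\Delta=0$. Hence
$$\Pr[\Delta=k\mid\lambda]\le\binom{d+k-2}{k}q^k\le\frac{(2/p)^k}{k!}.$$

The operator $E_{11}$ is additive over the two factors of the embedding, and it is at most $\lambda_2$ on $\mathcal Q_{\lambda'}$. So the number $j$ of particles orthogonal to $\psi$ in the first factor satisfies $j\le\Delta$. In particular $j=O_P(1)$.

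*Step 3: the output state.* Let $\tau_j$ be the maximally mixed state on $\mathrm{Sym}^j(\psi^\perp)$. The output is invariant under the group $U(1)\times U(d-1)$ that fixes the line of $\psi$. This group acts without multiplicities on Fock space. The output is therefore a mixture of states
$$|n'-j'\rangle\langle n'-j'|\otimes\tau_{j'},$$
where the first factor is the mode $\psi$.

Given $(n,j,n')$, the number $j'$ is hypergeometric. Since $j=O_P(1)$ and $n'/\mu\to1$ in probability, we may replace $j'$ by a $\mathrm{Binomial}(j,\mu/n)$ variable independent of $n'$, at a cost of $o(1)$ in total variation. A bounded shift changes $\mathrm{Poisson}(\mu)$ by $o(1)$ as well. The output is thus within $o(1)$ in trace distance of
$$\Big(\sum_ke^{-\mu}\frac{\mu^k}{k!}|k\rangle\langle k|\Big)\otimes\sum_j\pi_j\tau_j$$
for a tight family of distributions $\pi$. The first factor is the required phase-averaged coherent state.

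*Step 4: optical measurements do not see the remaining particles.* Put $d'=d-1$, and let $W_j$ be the Wigner function of $\tau_j$. Then $W_0(\alpha)=(2/\pi)^{d'}e^{-2|\alpha|^2}$, and under this density $s=2|\alpha|^2$ has law $\mathrm{Gamma}(d')$.

For a single mode, the Wigner function of the $k$-photon state is $(-1)^kL_k(4|\alpha|^2)$ times that of the vacuum. The addition formula for Laguerre polynomials gives
$$\frac{W_j}{W_0}=\frac{(-1)^jL_j^{(d'-1)}(2s)}{\binom{d'+j-1}{j}}=\sum_{i=0}^j(-1)^{j-i}\binom ji\frac{2^is^i}{d'(d'+1)\cdots(d'+i-1)} .$$
Each variable $s^i/[d'(d'+1)\cdots(d'+i-1)]$ has mean one and variance tending to zero. Also $\sum_i(-1)^{j-i}\binom ji2^i=1$. So $\|W_j-W_0\|_{L^1}\to0$ for each fixed $j$. By tightness, the same holds for the mixture $\sum_j\pi_jW_j$.

The Wigner function of the mode $\psi$ is a probability density, so including it does not change this distance. The outcome law of an optical measurement, including feedback, is obtained from the Wigner function by a Markov kernel [23]. Such a kernel contracts $L^1$ distance. None of the estimates depends on $\psi$ or on the measurement. ∎
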